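\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title[Tail probabilities of $\beta$-Jacobi ensembles in polylogarithmic time]{Polylogarithmic-time estimators for both tails of extremals of $\beta$-Jacobi ensembles at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the extremal eigenvalues of the $\beta$-Jacobi ensemble with $n\ge2$ particles, parameters $p_1,p_2\ge n$ and arbitrary $\beta>0$. For rational input, we construct a deterministic estimator that gives both tail probabilities, however small, with relative error $\varepsilon$. Its running time is polynomial in the number of binary digits of $\beta,n,p_1,p_2,\varepsilon$ and the threshold. No asymptotic regime is assumed. The key step is a bound on the high derivatives of the log-density of the largest eigenvalue, uniform in the parameters, which degenerates at a single point. It reduces the problem to a convex program of polylogarithmic size. We also sample an extremal eigenvalue exactly, digit by digit, conditionally on either tail, and we extend the estimator to the $\beta$-Laguerre and $\beta$-Hermite ensembles.
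\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60F10, 65C05, 68Q25

\section{Introduction}

An estimate of a very small probability is informative only when its relative error is small. Large deviation theory identifies the exponential order of such a probability, but it does not control the relative error. Importance sampling can control it, at the price of simulating the whole system many times.

We show that for the extremal eigenvalues of the $\beta$-Jacobi ensemble this price need not be paid. Their tail probabilities can be found to any relative accuracy in a time that is polylogarithmic in the dimension. This holds for every $\beta>0$, and it includes the probabilities of order $e^{-c\beta n^2}$ that arise when the threshold lies inside the spectrum.

\subsection{Basic notions of efficiency}
Let $F_n$ be an unbiased estimator of a probability $P_n\to0$. It is asymptotically efficient if $\log\EE F_n^2\sim2\log P_n$, and strongly efficient if $\EE F_n^2=O(P_n^2)$; see \cite{AG}. With a strongly efficient estimator, relative error $\varepsilon$ is reached by averaging $O(\varepsilon^{-2})$ copies. For an ensemble of $n$ particles, a copy that simulates all of them takes at least $n$ operations.

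We ask for much more. Suppose that the parameters, the threshold and $\varepsilon$ are rational, and let $\ell$ be the total number of binary digits in their numerators and denominators. We want to find $\log P_n$ within $\varepsilon$ in $O(\ell^C)$ bit operations, where $C$ is an absolute constant. Thus $n$ and $\varepsilon^{-1}$ may enter only through their logarithms. The output is $\log P_n$ because $P_n$ itself may have too many leading zeros to be written down.

\subsection{Motivations}
Let $n\ge2$, $p_1,p_2\ge n$, $p=p_1+p_2$ and $\beta>0$. The $\beta$-Jacobi ensemble $\mathcal J_n(p_1,p_2)$ is the random vector $(\lambda_1,\dots,\lambda_n)\in[0,1]^n$ with density
\begin{equation}\label{jacobi}
C_n^{p_1,p_2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^n\lambda_i^{\frac\beta2(p_1-n+1)-1}(1-\lambda_i)^{\frac\beta2(p_2-n+1)-1}.
\end{equation}
By Selberg's formula, valid whenever $p_1,p_2>n-1$,
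\begin{equation}\label{selberg}
C_n^{p_1,p_2}=\prod_{j=1}^n\frac{\Gamma(1+\frac\beta2)\,\Gamma(\frac\beta2(p-n+j))}{\Gamma(1+\frac\beta2j)\,\Gamma(\frac\beta2(p_1-n+j))\,\Gamma(\frac\beta2(p_2-n+j))}.
\end{equation}
We write $\lambda_{(1)}<\dots<\lambda_{(n)}$ for the order statistics. For $\beta=1$, $\lambda_{(n)}$ is Roy's largest root.

Jiang, Leder and Xu \cite{JLX} constructed efficient importance sampling estimators for the upper tail of the largest $\beta$-Laguerre eigenvalue. Our starting point is the paper of Ma and Wang \cite{MW}. They obtained asymptotically efficient estimators for the probability that an extremal of \eqref{jacobi} lies outside the limiting spectrum. They allow $n,p_1,p_2$ to grow at different rates, and $\beta$ to vary with $n$ provided that $\beta n\gg\log n$. In \cite{MW2} they proved strong efficiency in an ultra-high dimensional regime. For a threshold inside the spectrum, Wang and Zeng \cite{WZ} found the rate function at speed $\beta n^2$. These works raise the question of how cheaply the tail probabilities can be obtained when nothing is assumed about the relative sizes of $\beta,n,p_1,p_2$.

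There are also exact formulas, but their size grows with $n$. They include a Pfaffian for $\beta=1$ \cite{Chiani}, hypergeometric functions of matrix argument \cite{DK}, differential systems of order $n+1$ \cite{Davis,FR}, and finite sums for special parameters \cite{FK}. The Fredholm determinant methods of \cite{Bornemann} are confined to $\beta=1,2,4$. Asymptotic results, such as the Tracy--Widom approximation \cite{Johnstone} or the expansions of \cite{BG}, concern one regime at a time and do not reach a prescribed accuracy at a given $n$. For the limiting Tracy--Widom law with general $\beta$, see the numerical methods of \cite{TZ} and the tail expansions of \cite{Duan}. As far as we know, for general $\beta$ no published method reaches a prescribed relative error, uniformly in the threshold, at a proven cost that is sublinear in $n$.

Our estimator rests on a regularity property of the law of $\lambda_{(n)}$, so we begin with that property.

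\subsection{Uniform regularity of the density of extremals}
Let $f$ be the density of
$$Y_{(n)}=\log\frac{\lambda_{(n)}}{1-\lambda_{(n)}}.$$
Let $\kappa_*$ be the unique root in $(0,1)$ of
\begin{equation}\label{edge}
(p-2)\kappa+2\sqrt{\kappa(n-1)(p_1-1)}=p_2-n+3
\end{equation}
(see Lemma \ref{lemkappa}), and put $y_*=\log((1-\kappa_*)/\kappa_*)$. When $n,p_1,p_2$ grow proportionally, $1-\kappa_*$ tends to the right endpoint of the Wachter law.

\begin{thm}\label{thmreg}
There is an absolute constant $C$ with the following property. Let $n\ge2$, $p_1,p_2\ge n$ and $\beta>0$, and let $L\ge\log_2(p+\beta)$ be an integer. Then, for $1\le j\le L$ and $0<|y-y_*|\le2^L$,
$$
\left|\frac{\mathrm d^{j+1}}{\mathrm dy^{j+1}}\log f(y)\right|\le\beta p^5\left(\frac{L^C}{|y-y_*|}\right)^j .
$$
\end{thm}

\begin{rem}
What matters is that the power of $p$ does not grow with $j$. Up to logarithmic factors, $\log f$ varies on the scale of the distance to $y_*$, on both sides of $y_*$. The same bound covers soft and hard edges, moderate and large deviations, and all temperatures.
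\end{rem}

\subsection{Efficiency of the estimators}
We now state the main result.

\begin{thm}\label{thmmain}
There are a deterministic algorithm and an absolute constant $C$ with the following property. The input is an integer $n\ge2$ and rational numbers $\beta>0$, $p_1,p_2\ge n$ and $x_0,\varepsilon\in(0,1)$, with $\ell$ binary digits in total. In $O(\ell^C)$ bit operations the algorithm returns rational numbers $a_-,a_+$ such that, for $\mathcal J_n(p_1,p_2)$,
$$
\big|a_--\log\PP(\lambda_{(n)}\le x_0)\big|\le\varepsilon,\qquad
\big|a_+-\log\PP(\lambda_{(n)}>x_0)\big|\le\varepsilon .
$$
The same holds with $\lambda_{(1)}$ in place of $\lambda_{(n)}$.
\end{thm}

The zero-variance importance sampling measure is the law conditioned on the rare event. As is recalled in \cite{MW}, it is ordinarily out of reach. For the extremal itself, it can be sampled exactly.

\begin{thm}\label{thmsample}
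Let the input be as in Theorem \ref{thmmain}, and let $r\ge1$ be an integer. Using fair random bits, one can generate in expected time $O((\ell+r)^C)$ an integer having exactly the law of $\lfloor2^r\lambda_{(n)}\rfloor$. This can be done unconditionally, conditionally on $\{\lambda_{(n)}>x_0\}$, or conditionally on $\{\lambda_{(n)}\le x_0\}$. The same holds for $\lambda_{(1)}$.
\end{thm}

Since $p_1$ and $p_2$ may be exponentially large at polynomial cost, the other two classical ensembles follow. The $\beta$-Laguerre ensemble on $(0,\infty)^n$ and the $\beta$-Hermite ensemble on $\mathbb R^n$ have densities proportional to
$$
\prod_{i<j}|\mu_i-\mu_j|^\beta\prod_i\mu_i^{\frac\beta2(p_1-n+1)-1}e^{-\mu_i/2}
\qquad\text{and}\qquad
\prod_{i<j}|\mu_i-\mu_j|^\beta\prod_ie^{-\mu_i^2/2}.
$$

\begin{thm}\label{thmLH}
Theorem \ref{thmmain} holds for the extremals of the $\beta$-Laguerre ensemble, with rational $p_1\ge n$ and $x_0>0$, and of the $\beta$-Hermite ensemble, with any rational $x_0$.
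\end{thm}

\begin{rem}
These are complexity bounds. We have not optimized $C$, and we make no claim about the speed of an implementation. Theorem \ref{thmsample} produces the extremal only, not the remaining eigenvalues.
\end{rem}

Two ingredients of the proof have a history. The parabolic equation \eqref{pde} below is a generating-function form of the recurrences for Selberg-type integrals in \cite{Davis,FR,FK}, and we derive it by Aomoto's integration by parts \cite{Aomoto}. The logarithmic transformation and one-sided solutions of the resulting Hamilton--Jacobi--Bellman equation are familiar in rare-event analysis \cite{Fleming,DW}, and such solutions have been sought by convex optimization \cite{LHPT,SOS}. The main new ingredient is the uniform regularity estimate, which shows that a very small convex program is enough.

The paper is arranged as follows. Section 2 constructs the estimator. Section 3 proves Theorem \ref{thmreg}, and Section 4 proves Theorems \ref{thmmain}, \ref{thmsample} and \ref{thmLH}. The auxiliary lemmas are gathered in the last section.

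\section{Construction of the estimator}

Throughout the paper we use the notation
$$
m=n-1,\quad \nu=\frac2\beta,\quad A=p_1-m,\quad B=p_2-m,\quad M=m(p_1-1),\quad T=m+p_1-2 .
$$
Thus $A,B\ge1$, $1\le M\le p^2$, $T\ge2m-1$ and $T+B+2=p$. For $y\in\mathbb R$ we put
$$x=\frac{e^y}{1+e^y},\qquad\kappa=1-x,\qquad\text{so that}\quad\partial_y\kappa=-\kappa x .$$
A prime always denotes the derivative in the auxiliary variable $u$ introduced next.

\subsection{A parabolic equation for the density}
Given $\lambda_{(n)}=x$, write the other eigenvalues as $\lambda_i=xz_i/(\kappa+z_i)$ with $z_i>0$. This substitution in \eqref{jacobi} gives $f(y)=Z(0,y)$, where
\begin{align}
Z(u,y)&=\int_{(0,\infty)^m}\prod_{i=1}^m(1+uz_i)\,\omega_y(z)\,\mathrm dz,\label{defZ}\\
\omega_y(z)&=nC_n^{p_1,p_2}x^{\frac{\beta np_1}2}\kappa^{\frac{\beta np_2}2}\prod_{i<j}|z_i-z_j|^\beta\prod_{i=1}^mz_i^{\frac{\beta A}2-1}(1+z_i)^{\frac{\beta B}2-1}(\kappa+z_i)^{-\frac{\beta p}2}.\notag
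\end{align}
The integral converges because $z_i=\kappa\lambda_i/(x-\lambda_i)$ and \eqref{jacobi} contains the factor $(x-\lambda_i)^\beta$. For $u\in[0,1]$ set $S=\log Z$ and $q=S'$. Define
$$
D=u(1-u)(1-\kappa u),\qquad b=2+b_1u-\kappa Tu^2,\qquad b_1=(p-2)\kappa-B-2,
$$
and
\begin{align*}
H[w]&=D(w'+w^2)+bw+\kappa Mu+p\kappa-B,\\
H_0[w]&=u(1-u)(w'+w^2)+(2+Tu)w-M .
\end{align*}
Lemma \ref{lempde} shows that, on $[0,1]\times\mathbb R$,
\begin{equation}\label{pde}
\nu\,\partial_yS=H[q],\qquad\qquad-mpx\le H_0[q]\le0 .
\end{equation}
The dimension appears here only in the coefficients. No boundary conditions in $u$ are needed, because
\begin{equation}\label{bdry}
D(0)=D(1)=0,\qquad b(0)=2>0,\qquad b(1)=-Bx<0 .
\end{equation}
The second relation in \eqref{pde} serves as an initial condition at very negative $y$.

\subsection{The convex program}
The operators $H$ and $H_0$ are convex. Hence the supersolutions of \eqref{pde} form a convex set, and we look for a nearly smallest one among piecewise polynomials.

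Fix large absolute integers $C_1,C_2,C_3$, chosen in this order, and put
$$\Lambda=2^{C_1\ell},\qquad L=4C_2\ell,\qquad\eta=2^{-L/4},\qquad K_0=L^{C_3}.$$
Let $\hat y$ be a rational number with $O(L)$ digits and $|\hat y-y_*|\le2^{-L/2-1}$, and let $y_\pm=\hat y\pm\Lambda$. We partition $[y_-,y_+]$ as follows. The \emph{central interval} is $\{|y-\hat y|\le2^{-L/2}\}$. On either side of it, each interval $\{2^i\le|y-\hat y|\le2^{i+1}\}$ is cut into $K_0$ equal parts. This gives $O(LK_0)$ intervals $I$, and the noncentral ones satisfy
\begin{equation}\label{mesh}
|I|\le2\operatorname{dist}(I,y_*)/K_0,\qquad\operatorname{dist}(I,y_*)\ge2^{-L/2-1}.
\end{equation}
We partition $[0,1]$ into intervals $J$ by the points $2^{-L},2^{-L+1},\dots,2^{-1}$.

Let $\mathcal V$ be the space of families $U=(U_I)$ of the form
$$U_I(u,y)=\sum_{0\le j<L}c_{I,j}(u)\Big(\frac{y-\min I}{|I|}\Big)^j,\qquad(u,y)\in[0,1]\times I,$$
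where $c_{I,j}\in C^1[0,1]$ and $c_{I,j}''$ is a polynomial of degree at most $K_0$ on each $J$. The coordinates of $U$ are $c_{I,j}(0)$, $c_{I,j}'(0)$, and the coefficients of $c_{I,j}''|_J$ in powers of $(u-u_J)/|J|$, where $u_J$ is the midpoint of $J$.

On each $I$ choose a polynomial $\hat\kappa(y)$ with rational coefficients such that $\kappa-2^{-K_0^2}\le\hat\kappa\le\kappa$. Let $\widehat H$ be $H$ with $\hat\kappa$ in place of $\kappa$. We call $U\in\mathcal V$ \emph{feasible} if its coordinates lie in $[-2^{K_0},2^{K_0}]$ and
\begin{itemize}
\item[(F1)] $\nu\partial_yU_I-\widehat H[U_I']-\eta\ge0$ on each closed rectangle $J\times I$;
\item[(F2)] $U_{\tilde I}-U_I\ge0$ on $[0,1]\times\{\max I\}$, whenever $\tilde I$ is the interval following $I$;
\item[(F3)] $U(1,y_-)\ge0$, and $-H_0[U'(\cdot,y_-)]-\eta\ge0$ on each $J$.
\end{itemize}
All the left-hand sides are concave in $U$. The objective is the linear function
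$$\mathcal O(U)=\sum_I\frac1{|I|}\int_IU_I(0,y)\,\mathrm dy .$$

\begin{algorithm}[H]
\caption{Both tail probabilities of $\lambda_{(n)}$}\label{algo}
\begin{algorithmic}[1]
\Require $\beta,n,p_1,p_2,x_0,\varepsilon$
\State Construct the partitions and the polynomials $\hat\kappa$.
\State Find a feasible $U$ for which $\mathcal O(U)$ is within $\eta$ of its minimum.
\State With $y_0=\log\frac{x_0}{1-x_0}$, compute within $\varepsilon/10$ the logarithms of
$$E_-=\int_{y_-}^{y_0}e^{U(0,y)}\,\mathrm dy,\qquad E_+=\int_{y_0}^{y_+}e^{U(0,y)}\,\mathrm dy .$$
\State \textbf{return} the resulting values of $\log\frac{E_\pm}{E_-+E_+}$, rounded within $\varepsilon/10$.
\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem \ref{thmreg}}

In this section $L\ge\log_2(p+\beta)$ is any integer, so $L\ge3$. The letters $c,C$ denote positive absolute constants, and $X\lesssim Y$ means $X\le CY$. The letter $K$ denotes a quantity of the form $L^C$. All three may change from line to line. Put
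$$w_j=\partial_y^jq,\qquad\tau=\min(|y-y_*|,2^L),\qquad\mu=\min(1,\tau)\,\kappa x+p^{-2}.$$
We prove the following stronger statement.

\begin{prop}\label{propreg}
For $1\le j\le L$, $y\ne y_*$ and $u\in[0,1]$,
$$|w_j|+|w_j'|\le p^5(K/\tau)^j.$$
\end{prop}

Taking $u=0$ in \eqref{pde} gives
\begin{equation}\label{score}
\nu\,\partial_y\log f=2q(0,y)+p\kappa-B .
\end{equation}
Hence Theorem \ref{thmreg} follows from Proposition \ref{propreg} and Lemma \ref{lemkappa}(ii).

\subsection{The linearized equation}
Let $0<u\le1$. By Lemma \ref{lemzeros}, $q=\sum_{i=1}^m(u+\rho_i)^{-1}$ with $\rho_i>0$, and $w_1\le0$. Set
$$k=-q',\quad N=uq,\quad v=N'=q-uk,\quad d=(1-u)(1-\kappa u),\quad d_1=-d'=1+\kappa-2\kappa u .$$
Then
$$0<N\le m,\qquad0\le v\le q,\qquad0\le uq''\le2k,\qquad1-2u\le d\le1,\qquad x\le d_1\le2 .$$
The linearization of the equation $\nu\partial_yq=H[q]'$ is the operator
$$
\cA w=\nu\partial_yw-(Dw'+hw)',\qquad h=b+2Dq=2+ug,\qquad g=b_1-\kappa Tu+2dq .
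$$
At $u=1$ we have $D=0$ and $D'+h=-(B+1)x<0$. Therefore $\cA$ has the following property.
\begin{itemize}
\item[(T)] If $W\ge0$ on $[u_0,1]\times[y_1,y_2]$, where $y_1<y_2$, and $W(u,y_2)=0$ for some $u\in(u_0,1]$, then $\cA W(u,y_2)\le0$. Only the left derivative in $y$ is needed here.
\end{itemize}
Indeed, $\partial_yW\le0$ at that point. If $u<1$, then $W'=0$ and $W''\ge0$. If $u=1$, then $W'\le0$.

Define
\begin{gather*}
\Gamma=\frac1u+\kappa(T+1)u+2duk+2d_1N,\qquad\varphi=uk+\frac8u,\\
R=N(q+\kappa T),\qquad\cD=\Gamma\varphi+R,\qquad\chi=b_1+2v .
\end{gather*}
For $u\le1/2$ we have $d\ge1/4$ and $d_1\ge1$. For $u\ge1/2$ we have $\kappa(T+1)u+2d_1N\ge\kappa m+xN\ge N$ and $uk\le q\le2N$. In both cases
\begin{equation}\label{Gamma}
\Gamma\ge N,\qquad\Gamma\ge uk/2,\qquad\varphi\le10\,\Gamma .
\end{equation}
We have $g-\chi=-\kappa Tu+2uk-2(1-d)q$ and $h'=b_1+2dv-2\kappa Tu-2d_1N$. Hence
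\begin{equation}\label{drift}
|g-\chi|+|h'-\chi|\lesssim\Gamma,\qquad-h'\ge-\chi+\Gamma-2\varphi .
\end{equation}

The point $y_*$ enters through the quadratic polynomial
$$Q_y(\xi)=\xi^2+b_1\xi+\kappa M=(\xi-\sqrt{\kappa M})^2+\delta\xi,\qquad\delta=b_1+2\sqrt{\kappa M}.$$
By \eqref{edge}, $\delta$ has the sign of $y_*-y$. Put $\gamma=0$ for $y\le y_*$, and $\gamma=(b_1^2-4\kappa M)^{1/2}$ for $y>y_*$. In both cases
\begin{equation}\label{Qlower}
Q_y(\xi)\ge-\gamma^2/4\qquad(\xi\ge0).
\end{equation}
As a polynomial in $\kappa$, $b_1^2-4\kappa M$ is positive for $\kappa<\kappa_*$ and vanishes at $\kappa_*$. Thus, for some $\kappa^*\ge\kappa_*$,
\begin{equation}\label{gamma}
\gamma^2=(p-2)^2(\kappa_*-\kappa)(\kappa^*-\kappa)\qquad(y>y_*).
\end{equation}
In particular $\gamma$ is nondecreasing in $y$. Also $\gamma\le|b_1|\le p$.

Next, we have
$$\nu w_1=H[q]'=Dq''-D'k+D'q^2+b'q+\kappa M-hk .$$
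We insert $q''\ge0$, $1-4u\le D'\le1$ and $h\le2+u(b_1+2q)$, and use the identity $Q_y(q)-(b_1+2q)uk=Q_y(v)-(uk)^2$. Together with $w_1\le0$ this gives
\begin{equation}\label{basic}
0\ge\nu w_1\ge Q_y(v)-\varphi^2-4R,\qquad\text{and hence}\qquad Q_y(v)\lesssim\cD .
\end{equation}

Finally, let
$$\psi=\varphi+\gamma,\qquad\cE=(\Gamma+|g|+\gamma)\psi+R,$$
so that $\psi^2+\cD\lesssim\cE$. By Lemma \ref{lemcrude} we can fix $u_0=2^{-L^C}\le1/(m+8)$ such that
\begin{equation}\label{u0}
|w_j|\le2^{-L^2}/u_0\quad\text{on }\ \Omega=\{u\in\mathbb C:\operatorname{Re}u>-\tfrac1{2M},\ |u|<2\},\qquad0\le j\le L .
\end{equation}

We shall check the following three statements.
\begin{itemize}
\item[(1)] For $y\ne y_*$ and $0<u\le1$,
\begin{equation}\label{main1}
\mu\,\big(p(v+\psi)+M\big)\lesssim\cE .
\end{equation}
\item[(2)] There is a smooth function $\Phi$ on $\{u_0\le u\le1,\ y\ne y_*\}$ such that
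\begin{equation}\label{main2}
\psi/K\le\Phi\le C\psi,\qquad\cA\Phi\ge\cE/K-K\nu\psi/\tau .
\end{equation}
\item[(3)] There is $G=L^C$ such that, for $1\le j\le L$, $y\ne y_*$ and $0<u\le1$,
\begin{equation}\label{main3}
|w_j|\le j!\,G^{2j-1}\psi\,\tau^{-j}.
\end{equation}
\end{itemize}

\subsection{The verification of \eqref{main1}}
Let $\tilde y=y+\min(1,\tau)$ and $\xi=v+\psi$. Since $|\partial_y\log(\kappa x)|\le1$, the difference $\kappa(y)-\kappa(\tilde y)$ is comparable to $\min(1,\tau)\kappa x$.

If $y<y_*$, then $\tilde y\le y_*$ and $\gamma(\tilde y)=0$. If $y>y_*$, then $\kappa(y)-\kappa(\tilde y)\lesssim\kappa_*-\kappa(y)$, so \eqref{gamma} gives $\gamma(\tilde y)\lesssim\gamma(y)$. By \eqref{Qlower}, \eqref{basic} and \eqref{drift},
$$
\min(1,\tau)\kappa x\,(p\xi+M)\lesssim Q_y(\xi)-Q_{\tilde y}(\xi)\le Q_y(v)+\chi\psi+\psi^2+C\gamma^2\lesssim\cE .
$$
Moreover $p^{-2}(p\xi+M)\le q+\psi+1\lesssim\cE$, because $q\le uq^2+1/u$. This proves \eqref{main1}.

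\subsection{The verification of \eqref{main2}}
\subsubsection*{Two exact supersolutions}
For $0\le\alpha\le1/2$, a direct calculation gives
\begin{equation}\label{power}
u^{1+\alpha}\cA(u^{-1-\alpha})=\Gamma+\alpha\Big(g+\kappa u+\frac{1-(1+\alpha)d}{u}\Big)\ge\frac\Gamma2+\alpha g .
\end{equation}
In particular $\cA(1/u)=\Gamma/u$.

Since $\nu\partial_y(uk)=-(uH[q]'-H[q])'$, we also have
\begin{align*}
\cA(uk)&=-\big[uH[q]'-H[q]+D(uk)'+huk\big]'\\
&=-\big[(uD'-2D)q'+(uD'-D)q^2+(ub'-b)q\big]'\\
&=\big[(u-\kappa u^3)q'+d_1N^2+2q+\kappa TuN\big]'\\
&=uq''-3k+\kappa u^2(3k-uq'')+2(1+\kappa-\kappa u)Nv+\kappa(T-2N)(N+uv).
\end{align*}
Here $T+1-2N\ge0$ and $0\le uv\le N$, and \eqref{Gamma} gives $8\Gamma/u\ge3k+2N$. Consequently
$$\cA\varphi\ge2Nv+\kappa(T+1-2N)N\ge0 .$$
It follows that $Nq=Nv+Nuk\le\cA\varphi+\Gamma\varphi$ and $\kappa TN\le\cA\varphi+2N^2\le\cA\varphi+2Nq$. Thus
\begin{equation}\label{diss}
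\cD\lesssim\cA\varphi+\Gamma\varphi .
\end{equation}

Let $\theta=1/\log(1/u_0)$, so that $1/K\le\theta\le1/2$. Define
$$\Phi_\alpha=\varphi^{1-\theta}u^{-\theta(1+\alpha)}=\varphi\,(u\varphi)^{-\theta}u^{-\theta\alpha}.$$
Since $8\le u\varphi\le m+8\le1/u_0$, we have $c\varphi\le\Phi_\alpha\le C\varphi$ on $[u_0,1]$. The expression $\cA w/w$ is concave in $\log w$, as its only nonlinear term is $-D((\log w)')^2$. Therefore \eqref{power} and \eqref{diss} yield
\begin{equation}\label{Phia}
\frac{\varphi}{\Phi_\alpha}\cA\Phi_\alpha\ge(1-\theta)\cA\varphi+\theta\varphi\Big(\frac\Gamma2+\alpha g\Big)\ge\theta\,(c\cD+\alpha g\varphi).
\end{equation}

\subsubsection*{The case $y<y_*$}
Here $\delta>0$, so \eqref{basic} gives $(v-\sqrt{\kappa M})^2\lesssim\cD$. Since $\chi=\delta+2(v-\sqrt{\kappa M})$, it follows from \eqref{drift} that $|g-\delta|\varphi\lesssim\cD$. Hence $\cE\lesssim\cD+\delta\varphi$. If $\alpha>0$ is a sufficiently small absolute constant, \eqref{Phia} gives $\cA\Phi_\alpha\ge c\theta(\cD+\delta\varphi)$. So $\Phi=\Phi_\alpha$ satisfies \eqref{main2}.

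\subsubsection*{The case $y>y_*$}
We first show that, for a large absolute constant $C_0$,
\begin{equation}\label{barrier}
\tau\gamma\ge C_0L^2\nu\quad\Longrightarrow\quad\chi\le-\gamma/4+\varphi .
\end{equation}
Fix $y>y_*$ and define $y_1\in(y_*,y)$ by $\kappa(y_1)=(\kappa_*+\kappa(y))/2$. By \eqref{gamma}, $\gamma_1:=\gamma(y_1)\ge\gamma(y)/2$. Define $\xi_0>0$ by $b_1(y_1)+2\xi_0=-\gamma_1/2$. For $t\ge y_1$ we then have
$$Q_t(\xi_0)\le Q_{y_1}(\xi_0)=-3\gamma_1^2/16 .$$
Consider, for $t\ge y_1$,
$$\bar q(u,t)=\xi_0+\frac{a(t)}u,\qquad a(t)=2+m\exp\Big(-\frac{\gamma_1(t-y_1)}{2\nu}\Big).$$
With the coefficients evaluated at time $t$,
$$
H[\bar q]'=D'\xi_0^2+b'\xi_0+\kappa M-(a^2-a)\Big(\frac1{u^2}-\kappa\Big)-\kappa Ta-\frac{2a}{u^2}-2a\xi_0d_1 .
$$
Since $2\le a\le m+2\le3T$, both $a^2-a$ and $Ta$ are at least $a^2/3$. Therefore
$$
H[\bar q]'\le Q_t(\xi_0)-\frac{a^2}{3u^2}\le-\frac{3\gamma_1^2}{16}-\frac{a^2}{3u^2}\le-\frac{\gamma_1a}{2u}<\nu\,\partial_t\bar q .
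$$
Thus $W=\bar q-q$ satisfies $\cA W>(DW^2)'$. It is positive at $t=y_1$ because $q\le m/u$, and it is positive for $u\le1/M$ because $q\le M/2$. At a first zero of $W$ we would have $(DW^2)'=0$, contradicting (T). Hence $q<\bar q$ for all $t\ge y_1$.

By Lemma \ref{lemkappa}(iii), $y-y_1\ge c\tau/L$. Under the hypothesis of \eqref{barrier} this gives $a(y)\le3$. Since $v\le q$ and $b_1$ decreases in $y$, we get $\chi\le-\gamma_1/2+6/u$. This proves \eqref{barrier}.

If $\tau\gamma\ge C_0L^2\nu$, then \eqref{drift} and \eqref{barrier} give
$$-\gamma h'\ge\gamma\Gamma+\gamma^2/4-3\gamma\varphi\ge\gamma\Gamma+\gamma^2/8-18\varphi^2 .$$
For every $y>y_*$, \eqref{basic} gives $\chi^2=4Q_y(v)+\gamma^2\lesssim\cD+\gamma^2$. By \eqref{drift}, this implies
$$-\gamma h'\ge\gamma\Gamma-C(\cD+\gamma^2),\qquad\cE\lesssim\cD+\gamma\Gamma+\gamma^2 .$$
If $\tau\gamma<C_0L^2\nu$, then $\gamma^2\le C_0L^2\nu\psi/\tau$. So in both cases
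$$\cA\gamma\ge-\gamma h'\ge\gamma\Gamma+\gamma^2/8-C\cD-CL^2\nu\psi/\tau .$$
By \eqref{Phia}, $\cA\Phi_0\ge c\theta\cD$. Hence $\Phi=\Phi_0+c_1\theta\gamma$ satisfies \eqref{main2} if $c_1>0$ is a sufficiently small absolute constant.

\subsection{The verification of \eqref{main3}}
We use induction on $j$. The quantities $K$ below do not depend on $G$ or $j$, and $G$ is chosen larger than all of them at the end.

Assume \eqref{main3} for $1\le i<j$. On $[u/2,u]$ we have $\psi\le4\psi(u)$. So \eqref{u0} and Lemma \ref{lemmarkov}, applied in the disc of radius $u$ about $u$, give
\begin{equation}\label{derivs}
|w_i|+u|w_i'|+u^2|w_i''|\le K\,i!\,G^{2i-1}\psi\,\tau^{-i},\qquad1\le i<j .
\end{equation}

The operator $H$ is affine in $\kappa$. Differentiating $\nu\partial_yq=H[q]'$ $j$ times in $y$, we obtain $\cA w_j=F_j'$, where
\begin{gather*}
F_j=D\sum_{0<i<j}\binom jiw_iw_{j-i}+\sum_{i=1}^j\binom ji(\partial_y^i\kappa)\,\partial_y^{j-i}\cG,\\
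\cG=-u^2(1-u)(q'+q^2)+(p-2-Tu)uq+Mu .
\end{gather*}
We have $|\cG'|\lesssim pq+M$ and $q\le v+\psi$. Since $N+u\psi\lesssim p$, the bounds \eqref{derivs} show that
$$|(\partial_y^l\cG)'|\le K\,l!\,G^{2l}\tau^{-l}\big(p(v+\psi)+M\big),\qquad0\le l<j .$$
By Lemma \ref{lemkappa}(ii), $|\partial_y^i\kappa|\le i!(K/\tau)^i\mu$. Put $\Xi=j!\,G^{2j-2}$. We use \eqref{derivs} and $\psi^2\lesssim\cE$ for the first sum in $F_j$, and \eqref{main1} and $G\ge K$ for the second. This gives
\begin{equation}\label{fast}
|\cA w_j|=|F_j'|\le K\,\Xi\,\tau^{-j}\cE .
\end{equation}

There is also a direct bound,
\begin{equation}\label{slow}
\nu|w_j|\le K\,\Xi\,\tau^{1-j}\cE .
\end{equation}
For $j=1$ it follows from \eqref{basic} and \eqref{Qlower}. For $j\ge2$, write $\nu w_j=(Dw_{j-1}'+hw_{j-1})'+F_{j-1}'$. Then apply \eqref{derivs}, the estimate $|h|/u+|h'|\lesssim\Gamma+|g|$, and \eqref{fast} for $j-1$.

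The idea is now to use \eqref{fast} where $\cE$ is large compared with $\nu\psi/\tau$, and \eqref{slow} elsewhere. If $u\le u_0$ or $\tau\le u_0$, then \eqref{u0} already gives $|w_j|<\psi\tau^{-j}$. We claim that, for a suitable $K_1=L^C$,
\begin{equation}\label{claim}
|w_j|<K_1\,\Xi\,\Phi\,\tau^{-j}\qquad\text{for }u_0\le u\le1,\ y\ne y_* .
\end{equation}
If $K_1$ is large, this holds at $u=u_0$ and for $y_*<y\le y_*+u_0$. It also holds for all sufficiently negative $y$, since $w_j\to0$ uniformly as $y\to-\infty$ by Lemma \ref{lemcrude}.

Suppose that \eqref{claim} fails on one of the half-lines $y<y_*$, $y>y_*$. Then there is a first $y$ on that half-line at which equality occurs, at some $u\in(u_0,1]$. We apply (T) to $K_1\Xi\Phi\tau^{-j}\mp w_j$. By \eqref{main2}, \eqref{fast} and $|\partial_y\tau|\le1$, at this point
$$K_1\big(\cE/K-K\nu\psi/\tau\big)\le K\cE .$$
If $K_1\ge2K^2$, it follows that $\cE\le2K^2\nu\psi/\tau$ there. Then \eqref{slow} gives
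$$|w_j|\le2K^3\,\Xi\,\psi\tau^{-j}\le2K^4\,\Xi\,\Phi\tau^{-j}.$$
This contradicts the equality once $K_1>2K^4$, and \eqref{claim} is proved. Since $\Phi\le C\psi$, the choice $G\ge CK_1$ gives \eqref{main3} for $j$ and closes the induction.

\subsection{Proof of Proposition \ref{propreg}}
Let $W=uw_j$. Since $u\psi\lesssim p$ and $j!\le L^j$, \eqref{main3} gives $|W|\le p(K/\tau)^j$ on $[0,1]$. We apply Lemma \ref{lemmarkov} in the disc of radius $1/(2M)$ about each point of $[0,1]$. It gives $|W'|+|W''|\le M^2p(K/\tau)^j$ on $[0,1]$. Since $w_j(u)=\int_0^1W'(tu)\,\mathrm dt$ and $M\le p^2$, the proposition follows. \qed

\section{Proofs of Theorems \ref{thmmain}, \ref{thmsample} and \ref{thmLH}}

The map $\lambda\mapsto1-\lambda$ exchanges $p_1$ and $p_2$, so in Theorems \ref{thmmain} and \ref{thmsample} it is enough to treat $\lambda_{(n)}$.

\subsection{Proof of Theorem \ref{thmmain}}
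We analyse Algorithm \ref{algo}. The numbers $p+\beta$, $1/\beta$, $1/x_0$, $1/(1-x_0)$ and $1/\varepsilon$ are at most $2^\ell$. By padding the input we may assume that $\ell$ exceeds an absolute constant, fixed after $C_1,C_2,C_3$. In particular, the number of intervals $I$ is at most $2^\ell$. In bounds of the form $2^{C\ell}$ below, $C$ may depend on $C_1$ but not on $C_2$ or $C_3$. Put
$$\widetilde S=S-S(1,y_-).$$
By \eqref{score} and $0\le q\le M/2$, we have $|\widetilde S|\le2^{C\ell}$ on $[0,1]\times[y_-,y_+]$.

\subsubsection{Every feasible $U$ satisfies $U\ge\widetilde S$}
First let $y=y_-$. There $mpx<\eta$, so \eqref{pde} and (F3) give $H_0[q]>H_0[U']$. At a maximum point $u<1$ of $\widetilde S-U$ we would have $H_0[q]\le H_0[U']$. Indeed, $q\le U'$ if $u=0$. Otherwise $q=U'$ and $q'\le U''$, where one-sided derivatives are used at the partition points. Hence the maximum is attained at $u=1$, where it is nonpositive.

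Now suppose that $\widetilde S\le U_I$ at $y=\min I$, and that $\widetilde S-U_I$ has a positive maximum on $[0,1]\times I$. At the maximum point $\partial_yU_I\le\partial_yS$. The preceding argument and \eqref{bdry} also give $H[q]\le H[U_I']$ there. Thus $\nu\partial_yU_I\le H[U_I']$. But the bound on the coordinates and the choice of $\hat\kappa$ give $|H[U_I']-\widehat H[U_I']|<\eta/2$, so this contradicts (F1). By (F2) and induction over the intervals, $U\ge\widetilde S$ everywhere.

\subsubsection{Approximation of $\widetilde S$}
We construct $V\in\mathcal V$, with coordinates at most $2^{K_0}$ in absolute value, such that
\begin{equation}\label{approx}
\sum_{l=0}^2|\partial_u^l(V-\widetilde S)|+|\partial_y(V-\widetilde S)|\le2^{C\ell-L/2}.
\end{equation}
On $[y_-,y_+]$ we have $|y-y_*|\le2\Lambda\le2^L$. So Proposition \ref{propreg}, Theorem \ref{thmreg} and \eqref{score} give
$$|\partial_y^j\partial_u^lS|\le2^{C\ell}\big(L^C/|y-y_*|\big)^j,\qquad1\le j\le L,\quad0\le l\le2 .$$
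On a noncentral interval $I$, take the Taylor polynomial of $\widetilde S$ in $y$ of degree $L-1$ at $\min I$. By \eqref{mesh}, it satisfies \eqref{approx} if $C_3$ is large. On the central interval take the Taylor polynomial of degree one. It satisfies \eqref{approx} because $|\partial_y^2\partial_u^lS|\le2^{C\ell}$, by Lemma \ref{lemcrude} and \eqref{score}.

Let $c(u)$ be a coefficient of one of these polynomials in the variable $(y-\min I)/|I|$. By Lemma \ref{lemcrude} and \eqref{score}, $c''$ is holomorphic on $\Omega$ and
$$|c(0)|+|c'(0)|+\sup_\Omega|c''|\le2^{L^C},$$
with $C$ independent of $C_3$. The disc of radius $|J|$ about $u_J$ lies in $\Omega$. We keep $c(0)$ and $c'(0)$, and replace $c''$ on each $J$ by its Taylor polynomial of degree $K_0$ at $u_J$. The error is at most $2^{L^C-K_0}$, and the coordinates are at most $2^{L^C}$. For large $C_3$ this gives the required $V$.

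\subsubsection{Accuracy of the convex program}
Let $U^\circ=i+4p^2(y-y_-)/\nu$ on the $i$th interval. For $U^\circ$, every left-hand side in (F1)--(F3) is at least $1/2$. For $V$, every left-hand side is at least $-2\eta$ if $C_2$ is large, by \eqref{pde} and \eqref{approx}. By concavity,
$$V^*=(1-4\eta)V+4\eta U^\circ$$
is feasible. It satisfies $|V^*-\widetilde S|\le2^{C\ell}\eta$.

Let $U$ be the output of step 2. Since $U\ge\widetilde S$ and $\mathcal O(U)\le\mathcal O(V^*)+\eta$, the mean of $|U-\widetilde S|(0,\cdot)$ over each $I$ is at most $2^{C\ell}\eta$. By \eqref{approx}, the same is true of $|U-V|(0,\cdot)$. By Markov's inequality, the maximum modulus of a polynomial of degree less than $L$ on an interval is at most $CL^2$ times its mean modulus. Therefore, for large $C_2$,
\begin{equation}\label{logf}
\big|U(0,y)-\log f(y)+S(1,y_-)\big|\le2^{C\ell}\eta\le\varepsilon/10\qquad\text{on }[y_-,y_+].
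\end{equation}

We have $|y_0|\le\ell$ and $|\hat y|\le3\ell$. So by Lemma \ref{lemtail}, if $C_1$ is large, restricting $f$ to $[y_-,y_+]$ changes the logarithm of each tail probability by at most $\varepsilon/10$. Hence each logarithm computed in step 3 is within $3\varepsilon/10$ of the logarithm of the corresponding tail probability minus $S(1,y_-)$. The two probabilities sum to one, so step 4 returns their logarithms within $\varepsilon$.

\subsubsection{Running time}
Equation \eqref{edge} is quadratic in $\sqrt\kappa$, so $\hat y$ is found in polynomial time. The function $\kappa$ is holomorphic and bounded in the disc of radius $\max(1,|y|/2)$ about any real $y$. For $y\in I$ this radius exceeds $4|I|$. Thus $\hat\kappa$ is obtained in polynomial time by rounding and lowering a Taylor polynomial of degree $O(K_0^2)$.

For step 2 we use two standard results.
\begin{itemize}
\item[(a)] Whether a polynomial in at most two variables with rational coefficients is nonnegative on a rational rectangle can be decided in time polynomial in its degree and bit size. The real roots of a univariate polynomial can be isolated and refined in polynomial time. See \cite{BPR}.
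\item[(b)] Let a compact convex set in $\mathbb R^s$ be given by a membership oracle, a rational ball that it contains, and a rational ball that contains it. For a rational linear function and rational $\zeta>0$, one can find a point within $\zeta$ of the set whose value is within $\zeta$ of the minimum. The time is polynomial in $s$ and in the bit sizes of these data. See \cite[Section 4.3]{GLS}.
\end{itemize}
The space $\mathcal V$ has dimension polynomial in $\ell$, and feasibility is decided by (a). The feasible set lies in a known box and contains the ball of radius $2^{-K_0}$ about $U^\circ$. Apply (b) with $\zeta=2^{-4K_0}$, and take the convex combination of the resulting point with $U^\circ$ that gives weight $2^{-2K_0}$ to $U^\circ$. This combination is feasible, and its value is within $\eta$ of the minimum.

For step 3, consider either range of integration. Using (a) and bisection, find a rational $\bar U$ within $1$ of the maximum of $U(0,\cdot)$ on that range. By \eqref{logf} and the Lipschitz bound in Lemma \ref{lemtail}, the integral of $e^{U(0,\cdot)-\bar U}$ is at least $2^{-C\ell}$. The set where $U(0,\cdot)<\bar U-L$ contributes at most $2\Lambda e^{-L}$, which is negligible. Its complement consists of polynomially many intervals, which we approximate from the inside within $2^{-L}$, again by (a). On these intervals we replace the exponential by its Taylor polynomial of degree $10L$ and integrate exactly. For large $C_2$ the total relative error is less than $\varepsilon/20$. The remaining operations are evaluations of elementary functions to $O(\ell)$ digits. This completes the proof. \qed

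\subsection{Proof of Theorem \ref{thmsample}}
Let $\Psi$ be the distribution function of the required law of $\lambda_{(n)}$. On the support of that law, $\Psi(t)$ is one of
$$
\PP(\lambda_{(n)}\le t),\qquad1-\frac{\PP(\lambda_{(n)}>t)}{\PP(\lambda_{(n)}>x_0)},\qquad\frac{\PP(\lambda_{(n)}\le t)}{\PP(\lambda_{(n)}\le x_0)} .
$$
Theorem \ref{thmmain} controls relative errors. It therefore gives $\Psi(i2^{-r})$ within $2^{-s}$ in time polynomial in $\ell+r+s$.

Let $W$ be uniform on $(0,1)$. We find by bisection the integer $i$ with $\Psi(i2^{-r})<W<\Psi((i+1)2^{-r})$. This integer has the required law. In each of the $r$ comparisons we reveal $s$ digits of $W$, compute $\Psi$ within $2^{-s}$, and increase $s$ until the comparison is decided. A precision greater than $s$ is needed only if $W$ is within $2^{2-s}$ of one of $2^r$ fixed numbers. This has probability at most $2^{r+3-s}$, so the expected time is polynomial in $\ell+r$. \qed

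\subsection{Proof of Theorem \ref{thmLH}}
Let $V_i=\mu_i/2$ in the Laguerre case and $V_i=\mu_i^2/2$ in the Hermite case. By homogeneity, $W=\sum_iV_i$ has a Gamma law with scale one and shape $a\le2^{C\ell}$. Let $E$ be one of the events $\{\mu_{(n)}\le x_0\}$, $\{\mu_{(1)}\le x_0\}$ or their complements.

The event $E$ contains the event that all the points lie in a certain interval with endpoint $x_0$. We take this interval of length one, except that we use $(x_0/2,x_0)$ on the left in the Laguerre case. Cut it into $2n$ equal parts and place one point in every second part. The normalizing constants are products of $O(n)$ Gamma values and of powers of $2$ and $\pi$. This gives $\PP(E)\ge\exp(-2^{C\ell})$.

We have $\EE[W^2;W>t]\lesssim4^ae^{-t/2}$. Taking $t=2^{C\ell}$ with $C$ large, we obtain
\begin{equation}\label{condW}
\EE W^2+\EE[W^2\mid E]\le2^{C\ell}.
\end{equation}

Let $s\ge\max(2,\beta)$ be an odd power of $2$, and put $p_2=m+2(s+1)/\beta$. In the Laguerre case consider $2s\lambda_i$ under $\mathcal J_n(p_1,p_2)$. In the Hermite case consider $\sqrt{2s}\,(2\lambda_i-1)$ under $\mathcal J_n(p_2,p_2)$. With respect to the law of $(\mu_i)$, these vectors have density $X/\EE X$, where
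$$X=\prod_ie^{V_i}(1-V_i/s)_+^s .$$
The elementary inequality $1-V^2/s\le e^V(1-V/s)_+^s\le1$ for $V\ge0$ gives $1-W^2/s\le X\le1$. By \eqref{condW},
$$\frac{\EE[X;E]}{\EE X}=\PP(E)\big(1+O(2^{C\ell}/s)\big).$$
We choose $s$ with $O(\ell)$ digits so that the logarithm of the last factor is at most $\varepsilon/2$ in absolute value, and so that the rescaled threshold lies in $(0,1)$. The left-hand side is then computed by Theorem \ref{thmmain}, with accuracy $\varepsilon/2$. \qed

\section{Appendix}

We first derive the equation on which the paper rests.

\begin{lem}\label{lempde}
For all $u$ and $y$,
\begin{equation}\label{linear}
\nu\partial_yZ=DZ''+bZ'+(\kappa Mu+p\kappa-B)Z .
\end{equation}
Moreover, $-mpx\le H_0[q]\le0$ for $u\in[0,1]$.
\end{lem}

\begin{proof}
Write $\langle\cdot\rangle$ for integration against $\omega_y$. Let $\Pi=\prod_l(1+uz_l)$, and let $\Pi_i$ and $\Pi_{ij}$ be the products with the indicated factors omitted. We have
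$$\sum_i\int\partial_{z_i}\big(z_i(1+z_i)\Pi_i\,\omega_y\big)\,\mathrm dz=0 .$$
Indeed, the expression in parentheses is absolutely continuous in $z_i$, and it is $O(z_i^{\beta A/2})$ at zero and $O(z_i^{-\beta})$ at infinity.

Use $z(1+z)/(\kappa+z)=z+x-\kappa x/(\kappa+z)$ and $p-A-B=2m$, and symmetrize the terms coming from the Vandermonde factor. We obtain
$$
\mathcal I:=\Big\langle\sum_i\frac{p\kappa x\,\Pi_i}{\kappa+z_i}\Big\rangle
=\Big\langle\sum_i(2mz_i+px-A)\Pi_i-\sum_{i\ne j}(1+z_i+z_j+uz_iz_j)\Pi_{ij}\Big\rangle .
$$
Now $\sum_iz_i\Pi_i=\Pi'$ and $\sum_i\Pi_i=m\Pi-u\Pi'$, and the sum over $i\ne j$ equals
$$m(m-1)\Pi+2(m-1)(1-u)\Pi'-u(1-u)\Pi''.$$
Hence
\begin{equation}\label{ibp}
\mathcal I=u(1-u)Z''+(2+Tu)Z'-MZ+px(mZ-uZ').
\end{equation}
This says that $Z\,H_0[q]=-px\big\langle\sum_i\Pi_iz_i/(\kappa+z_i)\big\rangle$, which proves the second assertion.

Next, we have
$$\nu\partial_y\log\omega_y=n(p_1-px)+\sum_i\frac{p\kappa x}{\kappa+z_i},\qquad
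\frac{\Pi}{\kappa+z_i}=\Big(u+\frac{1-\kappa u}{\kappa+z_i}\Big)\Pi_i .$$
Therefore
$$\nu\partial_yZ=n(p_1-px)Z+p\kappa xu(mZ-uZ')+(1-\kappa u)\,\mathcal I .$$
Substituting \eqref{ibp} and using $np_1-M=T+2=p-B$ gives \eqref{linear}.
\end{proof}

The next lemma supplies all the sign information used in Section 3.

\begin{lem}\label{lemzeros}
For every $y$, the polynomial $Z(\cdot,y)$ has $m$ simple negative zeros $-\rho_1,\dots,-\rho_m$. Moreover, $\partial_yq\le0$ for $u\in[0,1]$, and $q(0,y)\le M/2$.
\end{lem}

\begin{proof}
By \eqref{defZ}, $Z(u,y)/Z(0,y)$ has degree $m$, and its coefficients are positive smooth functions of $\kappa\in(0,1]$. By Lemma \ref{lempde}, its limit $P$ as $y\to-\infty$ solves
$$u(1-u)P''+(2+Tu)P'-MP=0 .$$
Thus $P'(0)=M/2$ and $P={}_2F_1(-m,1-p_1;2;u)$. This is a multiple of $(1-u)^mP_m^{(1,A-1)}\big(\frac{1+u}{1-u}\big)$, where $P_m^{(1,A-1)}$ is the Jacobi polynomial. So $P$ has $m$ simple negative zeros, and the same holds for $Z(\cdot,y)$ when $y$ is sufficiently negative.

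Suppose that this property first fails at $y_1$. Then $Z(\cdot,y_1)$ has a zero $u_1<0$ of multiplicity $l\ge2$. Let $W=\partial_u^{l-2}Z$. At $(u_1,y_1)$ we have $W=W'=0$ and $W''\ne0$, and \eqref{linear} gives $\nu\partial_yW=DW''$ with $D<0$. Hence, at $(u_1,y_1-t)$ with $t>0$ small, $WW''$ is positive of order $t$, while $(W')^2=O(t^2)$. But $W(\cdot,y_1-t)$ has only real zeros, so $(W')^2\ge WW''$. This is a contradiction.

For the monotonicity, fix $u\in[0,1]$. Consider the probability density proportional to $\Pi\,\omega_y$ on $\{z_1<\dots<z_m\}$. Under it,
$$
q=\EE\sum_i\frac{z_i}{1+uz_i},\qquad
\partial_\kappa q=\frac{\beta p}2\operatorname{Cov}\Big(\sum_i\frac{z_i}{1+uz_i},\,-\sum_i\frac1{\kappa+z_i}\Big).
$$
This density is a product of functions of one variable and of the kernels $(z_j-z_i)_+^\beta$, $i<j$. These kernels are totally positive of order two, since $t_+^\beta$ is log-concave. For such a density, increasing functions are nonnegatively correlated by the FKG inequality \cite{KR}. Hence $\partial_\kappa q\ge0$, that is, $\partial_yq\le0$. In particular $q(0,y)\le P'(0)=M/2$.
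\end{proof}

We also need crude bounds, in which the power of $p$ grows with $j$.

\begin{lem}\label{lemcrude}
For $j\ge0$ and $y\in\mathbb R$, the function $w_j=\partial_y^jq$ is holomorphic on the set $\Omega$ of \eqref{u0}, and there
$$|w_j|+|w_j'|\le(p+\beta)^{C(j+1)^3}.$$
For $j\ge1$, $w_j\to0$ uniformly on $[0,1]$ as $y\to-\infty$.
\end{lem}

\begin{proof}
Let $\Omega_t=\{\operatorname{Re}u>-t/M,\ |u|<1+2t\}$, so that $\Omega=\Omega_{1/2}$. By Lemma \ref{lemzeros}, $\sum_i1/\rho_i\le M/2$. Hence $\rho_i\ge2/M$, and $|q|\le M$ on $\Omega_1$.

Fix $j$. For $i\le j$ let $a_i$ be the supremum of $1+|w_i|$ on $\Omega_{1-i/(2j+2)}$. Differentiate $\nu w_1=H[q]'$ $i$ times in $y$ and apply Cauchy's estimates in $u$. This gives
$$a_{i+1}\le\Theta\max_{r+s\le i}a_ra_s,\qquad\Theta=(p+\beta)^{C(j+1)^2}.$$
Since $a_0\le\Theta$, induction gives $a_i\le\Theta^{2i+1}$. One more Cauchy estimate bounds $w_j'$ on $\Omega$.

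The last assertion holds because $q$ is smooth in $(u,\kappa)\in[0,1]\times(0,1]$ and $\partial_y=-\kappa(1-\kappa)\partial_\kappa$.
\end{proof}

The following consequence of Markov's inequality shows that, given such crude bounds, a derivative in $u$ costs only a logarithmic factor.

\begin{lem}\label{lemmarkov}
Let $s\ge1$ be an integer. Let $w$ be holomorphic, with $|w|\le2^s$, in the disc of radius $r$ about a real point $a$. Suppose that $w$ is real and $|w|\le W$ on a real interval of length $r/2$ with endpoint $a$, where $W\ge2^{-s}$. Then $|w^{(l)}(a)|\le(Cs^2/r)^lW$ for $l=1,2$.
\end{lem}

\begin{proof}
On the interval, the Taylor polynomial of $w$ at $a$ of degree $2s$ differs from $w$ by at most $2^{-s}\le W$. It is therefore bounded there by $2W$. Apply Markov's inequality to it $l$ times.
\end{proof}

In the next lemma, $L$, $K$, $\tau$ and $\mu$ are as in Section 3.

\begin{lem}\label{lemkappa}
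The following assertions hold.
\begin{itemize}
\item[(i)] Equation \eqref{edge} has a unique root $\kappa_*\in(0,1)$, and $|y_*|\le2\log p$.
\item[(ii)] For $1\le i\le L$ and $y\ne y_*$, we have $|\partial_y^i\kappa|\le i!\,(K/\tau)^i\mu$.
\item[(iii)] If $y>y_*$ and $\kappa(y_1)=(\kappa_*+\kappa(y))/2$, then $y-y_1\ge c\tau/L$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The function $\delta=(p-2)\kappa+2\sqrt{\kappa M}-B-2$ increases with $\kappa$. It equals $-B-2\le-3$ at $\kappa=0$ and $T-2+2\sqrt M\ge1$ at $\kappa=1$. So the root exists and is unique. Since $\sqrt M\le p$, we get $3p\sqrt{\kappa_*}\ge3$ and $3p(1-\kappa_*)\ge1$. Thus $\kappa_*$ and $1-\kappa_*$ are both at least $p^{-2}$.

(ii) Cauchy's estimate for $\partial_y\kappa=-1/(4\cosh^2(y/2))$ in a unit disc gives $|\partial_y^i\kappa|\le C\,i!\,\kappa x$. If $\tau\le12L$, then $\tau^i\le(12L)^i\min(1,\tau)$. If $\tau>12L$, then (i) gives $\tau^i\kappa x\le\tau^ie^{2L-\tau}\le(2L)^ip^{-2}$.

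(iii) We have $\kappa(y_1)-\kappa(y)=\kappa_*-\kappa(y_1)$ and $|\partial_y\log(\kappa x)|\le1$. These imply $y-y_1\ge e^{-2}\min(1,y_1-y_*)$. Also $\kappa(y_1)\ge\kappa_*/2$, so $y_1-y_*\le5L$. Hence $y-y_*\le CL(y-y_1)$.
\end{proof}

The last lemma justifies the truncation of the range of $y$.

\begin{lem}\label{lemtail}
Suppose that $p+\beta\le2^\ell$ and $1/\beta\le2^\ell$. Then, with an absolute constant $C$,
$$|\partial_y\log f|\le2^{C\ell},\qquad\PP(|Y_{(n)}|>t)\le\exp(2^{C\ell}-\beta t/4)\quad(t>0),$$
and $f\ge\exp(-2^{C\ell})$ on $[-2\ell,2\ell]$.
\end{lem}

\begin{proof}
The first bound follows from \eqref{score} and Lemma \ref{lemzeros}.

By \eqref{selberg}, $\EE\prod_i\lambda_i^{-\beta/4}=C_n^{p_1,p_2}/C_n^{p_1-1/2,\,p_2}$. This is a ratio of products of $O(n)$ Gamma values at points of $[\min(1,\beta/4),1+\beta p]$, so it is at most $\exp(2^{C\ell})$. The same bound holds for $\EE\prod_i(1-\lambda_i)^{-\beta/4}$. On $\{|Y_{(n)}|>t\}$ one of these two products exceeds $e^{\beta t/4}$, which gives the second bound.

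Consequently, at least half of the mass of $f$ lies in an interval $[-2^{C\ell},2^{C\ell}]$, and $f\ge2^{-C\ell-2}$ at some point of that interval. The first bound now gives the third.
\end{proof}

\end{document}
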